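# Training by Energy: A Function-Space Gradient Flow that Finds Transition Paths at Low Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boltzmann generator is trained only to sample, yet it has been observed to map straight latent segments to low energy transition paths. PathFlow [Liu et al., 2022] notes that no theory supports this observation and imposes it through an extra loss. We prove that idealized training by energy, the gradient flow of the reverse Kullback–Leibler loss in function space, finds such paths without a path loss. The potential is smooth, quadratically confining and Morse, each index-one saddle joins two different minima, and the initialization is independent of the temperature $\varepsilon$. For training times $1\ll t\ll1/\varepsilon$, the image of almost every latent segment between two states converges to a minimum energy path. At a time of order $\log(1/\varepsilon)$, barrier heights are correct to $O(\varepsilon\log(1/\varepsilon))$, and the same map samples the Boltzmann distribution within each state. The upper end of the window is sharp. At a saddle that receives no orbit from another critical point, the path drifts on the time scale $1/\varepsilon$, with an explicit initial velocity that is linear in its curvature. Further training then lowers the loss while spoiling the path.

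## 1 INTRODUCTION

The equilibrium of a molecular system with potential energy $V$ at temperature $\varepsilon$ is described by

$$\mu(x)\propto\exp(-V(x)/\varepsilon),\qquad x\in\mathbb R^d .$$

When $\varepsilon$ is small, $\mu$ concentrates on a few metastable states. One wants both to sample these states and to find the paths between them.

Boltzmann generators [Noé et al., 2019] address the first task with an invertible map $F$ from a latent space to the configuration space. In the experiments of Noé et al., $F$ also sent latent segments to plausible transition paths. Liu et al. [2022] point out that nothing known guarantees this. Their model, PathFlow, adds the loss $\int|\nabla V|\,dl$ to push the image of one chosen segment towards a *minimum energy path* (MEP).

The value of the sampling loss cannot explain the observation. It depends only on the generated density, and maps with the same density can draw very different curves. We show that the training dynamics can explain it. Gradient descent on the energy loss in function space reads

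$$\partial_tF_t(z)=-\nabla V(F_t(z))-\varepsilon\nabla\log\rho_t(F_t(z)),\tag{1}$$

where $\rho_t$ is the generated density. Without the last term, Eq. (1) is the string method applied to all latent curves at once.

That term is not small in general: at equilibrium it cancels the force exactly. Averaged estimates do not help either, because the transition path is drawn by a set of latent points whose probability tends to zero. We control the term along every individual trajectory, and we compute its cumulative effect near a saddle. Under the assumptions of Section 3, our contributions are as follows.

- **Training is a string method.** Every latent point follows the force up to an error $O(\sqrt{\varepsilon(1+t)})$, with explicit constants (Theorem 4.1).
- **One training run performs both tasks.** For $1\ll t\ll1/\varepsilon$, the images of generic latent segments converge to MEPs, and each index-one saddle is found by a set of segments of positive measure (Theorem 4.2). From time $C\log(1/\varepsilon)$ on, the map also samples each state correctly, with state weights inherited from the initialization (Theorem 4.3). The path result extends to minimum free energy paths on a torus (Theorem 4.4).
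- **Over-training cuts the corner.** At a saddle that receives no orbit from another critical point, we identify the limit of the crossing point at time $\tau/\varepsilon$ for small $\tau$. It differs from the saddle whenever the MEP is curved there (Theorem 5.1).

## 2 RELATED LITERATURE

**Boltzmann Generators.** Rehman and Friesecke [2026] prove that normalizing flows can approximate molecular Boltzmann distributions in Wasserstein distance. Salmona et al. [2022] and Tam et al. [2026] show that generators of multimodal distributions need large derivatives. These results concern sampling and regularity. To our knowledge, no earlier theorem derives transition paths from the training of a sampler.

**Transition Path Finding.** The string method [E et al., 2002, 2007] moves a curve by $-\nabla V$ and reparametrizes it. Maragliano et al. [2006] extend it to collective variables. Cameron et al. [2011] and Van Koten and Luskin [2019] study its convergence and the stability of MEPs, and our Lemma B.1 is a stability statement of this known kind. The loss of PathFlow comes from Olender and Elber [1997]. Moreau et al. [2026] obtain MEPs from a trained diffusion model by running a separate string method with its score. Finite-temperature paths of maximal flux are also known to cut corners [Berkowitz et al., 1983]. The displacement in Theorem 5.1 differs from that effect in that it survives the limit $\varepsilon\to0$.

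**Probability Flows.** Eq. (1) is the Lagrangian form of the Wasserstein gradient flow of Jordan et al. [1998]; see also Evans et al. [2005]. It defines the transport map of Kim and Milman [2012], and Boffi and Vanden-Eijnden [2023] implement it with neural networks. Lipschitz bounds for this map are given by Fathi et al. [2023] and Conforti and Eichinger [2025]. Our analytic tools are classical: differential Harnack estimates [Li and Yau, 1986, Hamilton, 1993], the logarithmic transformation [Fleming, 1978], and the local semiclassical constructions of Helffer and Sjöstrand [1984, 1985]. The new part is the resulting description of individual trajectories of Eq. (1) up to times of order $1/\varepsilon$.

## 3 MODEL

Write $\Phi_t$ for the flow of $\dot x=-\nabla V(x)$. We make the following assumptions on the potential.

**(A1)** $V$ is smooth. Its derivatives of order two and higher are bounded, and so is the Hessian of $|\nabla V|^2$. For some $c>0$ and all large $|x|$, we have $x\cdot\nabla V(x)\ge c|x|^2$.

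**(A2)** All critical points are nondegenerate. The two orbits of $\Phi$ that leave any index-one saddle end at two different local minima.

For example, (A1) holds if $V$ is a positive definite quadratic outside a ball. Any finite number of minima and of higher-index critical points is allowed.

### 3.1 LEARNING ON ENERGY

Let the latent variable $Z$ have a smooth positive density, and let $\rho_F$ be the density of $F(Z)$. Training by energy minimizes

$$\mathcal L(F)=\mathbb E\big[V(F(Z))-\varepsilon\log|\det\nabla F(Z)|\big]=\varepsilon\,\mathrm{KL}(\rho_F\|\mu)+\text{const}.$$

The derivative of $\mathcal L$ in a direction $\xi\circ F$ is $\int(\nabla V+\varepsilon\nabla\log\rho_F)\cdot\xi\,\rho_F$. Hence Eq. (1) is the gradient flow of $\mathcal L$ for the norm $(\mathbb E|F(Z)|^2)^{1/2}$. The generated density obeys

$$\partial_t\rho=\varepsilon\Delta\rho+\nabla V\cdot\nabla\rho+(\Delta V)\rho .\tag{2}$$

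To be precise, we define $\rho_t$ as the law of the diffusion $dX=-\nabla V(X)dt+\sqrt{2\varepsilon}\,dB$ with $X_0=F_0(Z)$, and we define $F_t$ by Eq. (1). Appendix A verifies that $F_t$ is a diffeomorphism and that $F_t(Z)\sim\rho_t$.

**(A3)** The law of $Z$ and the smooth diffeomorphism $F_0$ do not depend on $\varepsilon$. For some positive constants, $\nabla^2\log\rho_0\succeq-K_0I$ and $\rho_0(x)\le Ce^{-c|x|^2}$.

This covers an affine initialization with a Gaussian base or a finite Gaussian mixture. Throughout, $0<\varepsilon\le1$, and constants never depend on $\varepsilon$ or $t$.

### 3.2 MINIMUM ENERGY PATHS

For a local minimum $a$, let $\Omega_a$ be its basin of attraction under $\Phi$, and let $\mu_a=\mu(\cdot\mid\Omega_a)$. For an index-one saddle $s$, let $W(s)$ be its stable manifold, which is the dividing surface through $s$.

Let $\Gamma_s$ be the closure of the unstable manifold of $s$. By (A2), it is an arc that joins two minima through $s$. An MEP is a concatenation of such arcs.

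## 4 PATH FINDING BY TRAINING

### 4.1 TRACKING ERROR

Using operator norms, set

$$L=\sup\|\nabla^2V\|,\qquad K=1+L+K_0+\tfrac14\sup\|\nabla^2|\nabla V|^2\|+\tfrac12\sup\|\nabla^2\Delta V\|.$$

Let $D(z)=\log\big(\|\rho_0\|_\infty/\rho_0(F_0(z))\big)$. For a standard Gaussian base and affine $F_0$, this is $|z|^2/2$.

**Theorem 4.1.** *Under (A1) and (A3), for every latent point $z$ and every $t\ge0$,*

$$\big|\partial_tF_t(z)+\nabla V(F_t(z))\big|^2\le2K\varepsilon\,\big(D(z)+3Kd\,t\big).$$

The proof is in Appendix A. The score can compete with the force only where $\rho_t$ is exponentially small in $1/\varepsilon$. Along a trajectory, however, $\log\rho_t$ decreases at a bounded rate. A trajectory therefore needs a time of order $1/\varepsilon$ to reach such a region.

### 4.2 MINIMUM ENERGY PATH (MEP)

**Theorem 4.2.** *Assume (A1)–(A3). For almost every pair $(z_0,z_1)$ such that $F_0(z_0)$ and $F_0(z_1)$ lie in different basins, the following holds. The segment $[z_0,z_1]$ splits into consecutive pieces $\ell_1,\dots,\ell_n$, and there are minima $a_0,\dots,a_n$ and saddles $s_1,\dots,s_n$ such that $\Gamma_{s_j}$ joins $a_{j-1}$ to $a_j$. There are constants $C,c,T,\tau_0>0$ such that, for $T\le t\le\tau_0/\varepsilon$ and*

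$$\delta=C\big(e^{-ct}+\sqrt{\varepsilon t}\big),$$

1. *the curve $F_t(\ell_j)$ lies within $\delta$ of $\Gamma_{s_j}$, and its endpoints lie within $\delta$ of $a_{j-1}$ and $a_j$;*
2. *$0\le\max_{F_t(\ell_j)}V-V(s_j)\le C\delta^2$;*
3. *$F_t(\ell_j)\to\Gamma_{s_j}$ in Hausdorff distance as $t\to\infty$ and $\varepsilon t\to0$.*

*Every index-one saddle of $V$ occurs among the $s_j$ for a set of pairs of positive measure.*

The proof is in Appendix B. The constants may depend on the segment.

As in the string method, the MEP that is found depends on the initial curve and need not have the lowest barrier. Here, however, one map carries all initial curves. By the last statement, a number of random segments that is independent of $\varepsilon$ recovers the whole network of minima and index-one saddles with any prescribed probability below one.

### 4.3 SAMPLING THE STATES

**Theorem 4.3.** *Assume (A1)–(A3), and let $m_a=\int_{\Omega_a}\rho_0$. There are $C,\tau_0>0$ such that, as $\varepsilon\to0$,*

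$$\sup_{C\log(1/\varepsilon)\le t\le\tau_0/\varepsilon}\Big\|\rho_t-\sum_am_a\mu_a\Big\|_{\mathrm{TV}}\longrightarrow0 .$$

The proof is in Appendix C. Within this window, training does not correct the state weights. If $m_a=\mu(\Omega_a)+o(1)$, then $\rho_t$ approximates $\mu$ itself. Otherwise the states must be reweighted.

Taking $t=C\log(1/\varepsilon)$ with $C$ large combines the two theorems. The generator then samples each state, its paths lie within $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ of MEPs, and its barrier error is $O(\varepsilon\log(1/\varepsilon))$.

### 4.4 MINIMUM FREE ENERGY PATH (MFEP)

Suppose that the collective variables are $N$ angles, with free energy $U$ and positive definite tensor $M$. An MFEP is defined as in Section 3.2, using the flow of $-M\nabla U$ [Maragliano et al., 2006]. Preconditioning the training by $M$ gives

$$\partial_tF_t=-\big[M\nabla(U+\varepsilon\log\rho_t)\big](F_t).\tag{3}$$

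**Theorem 4.4.** *Let $U$ and $M$ be smooth on the torus $\mathbb T^N$, and let the flow of $-M\nabla U$ satisfy (A2). Let $F_0$ be a smooth diffeomorphism of $\mathbb T^N$, and let the base density be smooth and positive. Hold these data fixed as $\varepsilon$ varies. Then the conclusions of Theorem 4.2 hold for Eq. (3), with $U$ in place of $V$, MFEPs in place of MEPs, and segments projected from $\mathbb R^N$.*

The proof is in Appendix D. Eq. (3) uses only $M$ and the mean force. It does not need $\nabla M$ or $\nabla^2U$, both of which enter the gradient of the PathFlow loss.

## 5 OVER-TRAINING

We now describe what happens when $\varepsilon t$ no longer tends to zero. Fix an index-one saddle $s$ with Hessian $H$ and negative eigenvalue $-\lambda$. Let $k$ be the curvature vector of $\Gamma_s$ at $s$. It is orthogonal to the unstable direction, so $k^\top H^{-1}k>0$ unless $k=0$.

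**(A4)** No orbit of $\Phi$ runs from another critical point to $s$.

By (A2), this holds at every saddle if $V$ has no critical point of index two or more.

**Theorem 5.1.** *Assume (A1)–(A4). There is a smooth curve $y(\tau)\in W(s)$, defined for small $\tau\ge0$ and depending only on $V$ and $s$, with*

$$y(0)=s,\qquad y'(0)=2\lambda H^{-1}k,\tag{4}$$

*that has the following property. Let $\ell_j$ be a piece in Theorem 4.2 with $s_j=s$. There are $C,\tau_1>0$ such that, for all small $\varepsilon$ and $C\log(1/\varepsilon)\le t\le\tau_1/\varepsilon$,*

1. *$F_t(\ell_j)$ meets $W(s)$, and every intersection point lies within $C\sqrt{\varepsilon\log(1/\varepsilon)}$ of $y(\varepsilon t)$;*
2. *$\big|\max_{F_t(\ell_j)}V-V(y(\varepsilon t))\big|\le C\sqrt{\varepsilon\log(1/\varepsilon)}$.*

*In particular, for $0<\tau\le\tau_1$,*

$$\lim_{\varepsilon\to0}\ \max_{F_{\tau/\varepsilon}(\ell_j)}V=V(s)+2\lambda^2\,(k^\top H^{-1}k)\,\tau^2+O(\tau^3).\tag{5}$$

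The proof is in Appendix E, where Eq. (13) defines $y$. If $k\neq0$, the path at time $\tau/\varepsilon$ does not converge to the MEP for any small fixed $\tau>0$. The condition $\varepsilon t\to0$ in Theorem 4.2 is therefore sharp. Since $y$ depends neither on the segment nor on the initialization, averaging over them does not remove the bias.

## 6 EXAMPLE: A CURVED DOUBLE WELL

Let $u$ be a smooth even function on $\mathbb R$ with exactly three critical points, all nondegenerate. Assume that $u''(0)=-\lambda<0$ and that $u'(x_1)=x_1$ for large $|x_1|$. Let $\chi$ be a smooth compactly supported function on $\mathbb R^2$ that is even in $x_1$ and equals $1$ near the origin. For $\kappa>0$ and small $\alpha\ne0$, consider

$$V(x)=u(x_1)+\tfrac\kappa2x_2^2+\alpha\chi(x)x_1^2x_2 .$$

This potential has two minima and one saddle, at the origin. Its dividing surface is $\{x_1=0\}$. With a standard Gaussian base and $F_0=\mathrm{id}$, assumptions (A1)–(A4) hold, and the state weights are correct by symmetry.

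For $\log(1/\varepsilon)\ll t\ll1/\varepsilon$, the generator approximates $\mu$ in total variation. The image of almost every latent segment that crosses $\{z_1=0\}$ converges to the MEP.

At $t=\tau/\varepsilon$ with $\tau$ small, the generator still approximates $\mu$. By Eq. (14), the curvature vector is $k=(0,-2\alpha/(2\lambda+\kappa))$. In the limit $\varepsilon\to0$, the path therefore crosses the dividing surface at

$$x_2=-\frac{4\lambda\alpha}{\kappa(2\lambda+\kappa)}\,\tau+O(\tau^2),$$

and it misses the saddle.

## 7 CONCLUSION AND PERSPECTIVE

At low temperature, function-space training by energy already contains a physical constraint on paths: it runs the string method on all latent segments simultaneously. Sampling within states and path finding both succeed between the time scales $\log(1/\varepsilon)$ and $1/\varepsilon$. On the second scale, the score term moves the path off curved saddles that satisfy (A4). This gives a reason to stop training early.

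Our results concern the idealized flow and smooth potentials. They do not cover gradient descent on the parameters of a finite network, or training on examples. They also leave open the shape of the paths after time $\tau_1/\varepsilon$, including the exponentially long times on which the state weights equilibrate.

## REFERENCES

M. Berkowitz, J. D. Morgan, J. A. McCammon, and S. H. Northrup. Diffusion-controlled reactions: A variational formula for the optimum reaction coordinate. *J. Chem. Phys.*, 79, 1983.

N. M. Boffi and E. Vanden-Eijnden. Probability flow solution of the Fokker–Planck equation. *Mach. Learn.: Sci. Technol.*, 4, 2023.

M. Cameron, R. V. Kohn, and E. Vanden-Eijnden. The string method as a dynamical system. *J. Nonlinear Sci.*, 21, 2011.

G. Conforti and K. Eichinger. A coupling approach to Lipschitz transport maps. arXiv:2502.01353, 2025.

M. Dimassi and J. Sjöstrand. *Spectral Asymptotics in the Semi-Classical Limit*. Cambridge University Press, 1999.

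W. E, W. Ren, and E. Vanden-Eijnden. String method for the study of rare events. *Phys. Rev. B*, 66, 2002.

W. E, W. Ren, and E. Vanden-Eijnden. Simplified and improved string method for computing the minimum energy paths in barrier-crossing events. *J. Chem. Phys.*, 126, 2007.

L. C. Evans, O. Savin, and W. Gangbo. Diffeomorphisms and nonlinear heat flows. *SIAM J. Math. Anal.*, 37, 2005.

M. Fathi, D. Mikulincer, and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. arXiv:2305.03786, 2023.

W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.*, 4, 1978.

R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1, 1993.

B. Helffer and J. Sjöstrand. Multiple wells in the semi-classical limit I. *Comm. Partial Differential Equations*, 9, 1984.

B. Helffer and J. Sjöstrand. Puits multiples en mécanique semi-classique IV: étude du complexe de Witten. *Comm. Partial Differential Equations*, 10, 1985.

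R. Jordan, D. Kinderlehrer, and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 29, 1998.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 156, 1986.

T. Liu, W. Gao, Z. Wang, and C. Wang. PathFlow: A normalizing flow generator that finds transition paths. In *Uncertainty in Artificial Intelligence*, 2022.

L. Maragliano, A. Fischer, E. Vanden-Eijnden, and G. Ciccotti. String method in collective variables: Minimum free energy paths and isocommittor surfaces. *J. Chem. Phys.*, 125, 2006.

E. Moreau, F. Coeurdoux, G. Ferre, and E. Vanden-Eijnden. Probing the geometry of diffusion models with the string method. arXiv:2602.22122, 2026.

F. Noé, S. Olsson, J. Köhler, and H. Wu. Boltzmann generators: Sampling equilibrium states of many-body systems with deep learning. *Science*, 365, 2019.

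R. Olender and R. Elber. Yet another look at the steepest descent path. *J. Mol. Struct. (THEOCHEM)*, 398, 1997.

Z. U. Rehman and G. Friesecke. Sampling Boltzmann distributions via normalizing flow approximation of transport maps. arXiv:2603.14258, 2026.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? arXiv:2206.14476, 2022.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

B. Van Koten and M. Luskin. Stability and convergence of the string method for computing minimum energy paths. *Multiscale Model. Simul.*, 17, 2019.

F.-Y. Wang. Harnack inequalities on manifolds with boundary and applications. *J. Math. Pures Appl.*, 94, 2010.

## A PROOF OF THEOREM 4.1

By parabolic regularity, $\rho$ is smooth and positive on $[0,\infty)\times\mathbb R^d$. Put $g=\log\rho$. Then Eq. (2) becomes

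$$\partial_tg=\varepsilon\Delta g+\varepsilon|\nabla g|^2+\nabla V\cdot\nabla g+\Delta V.\tag{6}$$

**Lemma A.1.** *For all $t\ge0$, we have $\nabla^2g_t\succeq-(K/\varepsilon)I$ and*

$$|\varepsilon\nabla g_t(x)|^2\le2K\varepsilon\big(\log\|\rho_0\|_\infty+dLt-g_t(x)\big).\tag{7}$$

*Proof.* Let $Q=\frac14|\nabla V|^2-\frac\varepsilon2\Delta V$. By Girsanov's theorem and Itô's formula, the transition density of $X$ from $x'$ to $x$ in time $\theta$ is

$$p_\theta(x',x)=(4\pi\varepsilon\theta)^{-d/2}\,\mathbb E\exp\Big(\frac{V(x')-V(x)}{2\varepsilon}-\frac{|x-x'|^2}{4\varepsilon\theta}-\frac1\varepsilon\int_0^\theta Q\big(x'+\tfrac\sigma\theta(x-x')+\beta_\sigma\big)d\sigma\Big),$$

where $\beta$ is $\sqrt{2\varepsilon}$ times a Brownian bridge. For $t\ge1$, write $\rho_t(x)=\int p_1(x',x)\rho_{t-1}(x')dx'$. For $t\le1$, integrating $p_t$ against $\rho_0$ gives

$$\rho_t(x)=\mathbb E\Big[\rho_0(x+w_t)\exp\Big(\frac{V(x+w_t)-V(x)}{2\varepsilon}-\frac1\varepsilon\int_0^tQ(x+w_\sigma)d\sigma\Big)\Big],$$

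where $w=\sqrt{2\varepsilon}B$.

In both cases, $\rho_t$ is a positive mixture of functions of $x$ whose logarithms have Hessian at least $-(K/\varepsilon)I$. Mixtures of log-convex functions are log-convex by Hölder's inequality. Hence $g_t+K|x|^2/(2\varepsilon)$ is convex, which is the first claim.

The Feynman–Kac formula for Eq. (2) gives $g_t\le\log\|\rho_0\|_\infty+dLt$. The Hessian bound gives

$$g_t\big(x+\tfrac\varepsilon K\nabla g_t(x)\big)\ge g_t(x)+\tfrac{\varepsilon}{2K}|\nabla g_t(x)|^2 .$$

Combining the two proves Eq. (7). □

Fix $\varepsilon$ and a bounded time interval. The Hessian bound gives $g_t(x)\ge-C_\varepsilon(1+|x|^2)$ on that interval, so Eq. (7) shows that $\nabla g_t$ grows at most linearly. Thus Eq. (1) has a global flow of diffeomorphisms. Since Eq. (2) is its continuity equation, $F_t(Z)\sim\rho_t$.

By Eqs. (1) and (6) and Lemma A.1,

$$\frac d{dt}\,g_t(F_t(z))=(\varepsilon\Delta g_t+\Delta V)(F_t(z))\ge-2Kd.\tag{8}$$

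Integrate this inequality and substitute it in Eq. (7). Since $L\le K$, Theorem 4.1 follows. □

## B PROOF OF THEOREM 4.2

**Lemma B.1.** *Let $\Gamma$ be a local minimum or an arc $\Gamma_s$. There are $\delta_0,C,c>0$ such that*

$$\operatorname{dist}(\Phi_tx,\Gamma)\le Ce^{-ct}\operatorname{dist}(x,\Gamma)\qquad\text{whenever }\operatorname{dist}(x,\Gamma)\le\delta_0,\ t\ge0.$$

*Proof.* Around each minimum $a$, choose a ball $B(a,2r)$ on which $V$ is strongly convex. This ball is forward invariant, and orbits in it approach each other exponentially fast. This settles the case of a minimum.

For $\Gamma_s$, the unstable manifold theorem gives a small box $N$ around $s$, with coordinates $(\xi,v)\in\mathbb R\times\mathbb R^{d-1}$, in which $\Gamma_s=\{v=0\}$ and $\frac d{dt}|v|\le-c|v|$. In this box, $|v|$ is comparable to the distance from $\Gamma_s$.

By (A2), the compact set $\Gamma_s\setminus\operatorname{int}N$ is attracted to the two endpoints of $\Gamma_s$. Hence some $\Phi_{T_1}$ maps a neighborhood of this set into the balls $B(a,r)$ around those endpoints.

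An orbit that starts close enough to $\Gamma_s$ therefore has at most three phases.

- While it stays in $N$, its distance from $\Gamma_s$ decays exponentially, up to a constant factor.
- During the next $T_1$ time units, the distance grows by at most $e^{LT_1}$, because $\Gamma_s$ is invariant.
- The orbit is then in some $B(a,r)$, and its nearest point on $\Gamma_s$ is in $B(a,2r)$. The orbits of these two points approach each other exponentially fast. □

**Choice of the chain.** The stable manifold of a critical point has codimension equal to its index. The map

$$(z_0,z_1,\theta)\mapsto F_0((1-\theta)z_0+\theta z_1)$$

is a submersion. By parametric transversality, for almost every pair the curve $F_0([z_0,z_1])$ is transverse to all stable manifolds. In particular, it misses those of codimension two or more.

Near an index-one saddle, every point off the local stable manifold flows to one of the two minima in (A2), according to the side on which it lies. Applying $\Phi_T$ with $T$ large shows that each transverse crossing of $W(s)$ is isolated, and that the curve passes there from one of these two basins to the other. The set of crossing parameters is closed, because the basins are open. It is therefore finite.

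Cut the segment once between each two successive crossings. This defines $\ell_j$, $s_j$ and $a_j$. For any given saddle $s$, an open set of short segments crosses $F_0^{-1}(W(s))$ transversally near $F_0^{-1}(s)$. This proves the last statement of the theorem.

**Proof of 1.** Every point of the compact set $F_0(\ell_j)$ is attracted to $\Gamma=\Gamma_{s_j}$. By Lemma B.1 and compactness, there is $T\ge1$ such that $\Phi_T(F_0(\ell_j))$ lies within $\delta_0/2$ of $\Gamma$. Choose $T_2$ so that the factor $Ce^{-cT_2}$ in that lemma is at most $1/2$.

Fix $z\in\ell_j$ and put $x(u)=F_u(z)$ for $u\le t$. By Theorem 4.1,

$$|\dot x+\nabla V(x)|\le\omega:=C\sqrt{\varepsilon t}.$$

Gronwall's inequality gives $|x(u+\theta)-\Phi_\theta x(u)|\le\theta e^{L\theta}\omega$. For small $\tau_0$, the distances $d_m=\operatorname{dist}(x(T+mT_2),\Gamma)$ therefore satisfy, by induction,

$$d_m\le\delta_0,\qquad d_{m+1}\le\tfrac12d_m+C\omega .$$

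Hence $\operatorname{dist}(x(t),\Gamma)\le C(e^{-ct}+\omega)$. The same argument with $\Gamma=\{a_{j-1}\}$ or $\Gamma=\{a_j\}$ handles the endpoints.

**Proof of 2.** Increase $T$ and decrease $\tau_0$ so that $\delta$ is small. Every point of $F_t(\ell_j)$ then flows to $a_{j-1}$, $a_j$ or $s_j$. The curve is connected and joins two different open basins, so it meets $W(s_j)$. On that set, $V\ge V(s_j)$.

For the upper bound, note that $V(x^*)\le V(s_j)-c|\nabla V(x^*)|^2$ for all $x^*\in\Gamma$. This follows from nondegeneracy near $s_j$ and from compactness elsewhere. If $|x-x^*|\le\delta$, then

$$V(x)\le V(x^*)+\delta|\nabla V(x^*)|+\tfrac12L\delta^2\le V(s_j)+C\delta^2 .$$

**Proof of 3.** The compact connected sets $F_t(\ell_j)$ are uniformly bounded. By statement 1, each of their Hausdorff limit points is a connected subset of the arc $\Gamma$ that contains both endpoints. It must equal $\Gamma$. □

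## C PROOF OF THEOREM 4.3

Choose $r$ small. For each minimum $a$, the potential $V$ then agrees on $B(a,2r)$ with a smooth potential $\tilde V$ whose Hessian is bounded and satisfies $\nabla^2\tilde V\succeq cI$ everywhere. Let $\tilde P_t$ be the corresponding diffusion semigroup and $\tilde\mu$ its invariant law. Both $\tilde\mu$ and $\mu_a$ give mass $1-o(1)$ to this ball, and they are proportional on it. Hence $\|\tilde\mu-\mu_a\|_{\mathrm{TV}}\to0$.

On the ball, the function $f=\exp(c|x-a|^2/(2\varepsilon))$ satisfies $\varepsilon\Delta f-\nabla V\cdot\nabla f\le cd\,f$. By optional stopping, the diffusion started in $B(a,r)$ leaves $B(a,2r)$ before time $t$ with probability at most

$$\exp\big(cdt-3cr^2/(2\varepsilon)\big).$$

This tends to zero uniformly for $\varepsilon t\le r^2/d$. Until the exit time, the diffusions for $V$ and $\tilde V$ coincide.

For $x\in B(a,r)$, synchronous coupling gives $W_2(\delta_x\tilde P_t,\tilde\mu)\le Ce^{-ct}$. The log-Harnack inequality for convex potentials [Wang, 2010] states that

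$$\mathrm{KL}(\delta_x\tilde P_1\|\delta_{x'}\tilde P_1)\le|x-x'|^2/(4\varepsilon).$$

With Pinsker's inequality, these bounds give $\|\delta_x\tilde P_{t+1}-\tilde\mu\|_{\mathrm{TV}}\le Ce^{-ct}/\sqrt\varepsilon$. So the diffusion started anywhere in $B(a,r)$ has law $\mu_a+o(1)$, uniformly on a window of the stated form.

Finally, fix $\gamma>0$. The basins cover almost all of $\mathbb R^d$, so $\sum_am_a=1$. Choose $T$ such that $\mathbb P(\Phi_TX_0\in B(a,r/2))\ge m_a-\gamma$ for every $a$. As $\varepsilon\to0$, $X_T-\Phi_TX_0\to0$ in probability. Hence $\mathbb P(X_T\in B(a,r))\ge m_a-2\gamma$ for small $\varepsilon$. By the Markov property at time $T$, the supremum in the theorem is at most $C\gamma+o(1)$. Let $\gamma\to0$. □

## D PROOF OF THEOREM 4.4

Give the torus the Riemannian metric $M^{-1}$. In this appendix, all derivatives and norms refer to that metric, so the MFEP flow is the gradient flow of $U$.

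The density of $\rho_t$ with respect to Riemannian volume is $\tilde\rho_t=\rho_t\sqrt{\det M}$. Put

$$S=-\varepsilon\log\tilde\rho,\qquad U_\varepsilon=U-\tfrac\varepsilon2\log\det M.$$

The velocity in Eq. (3) is $-\nabla U_\varepsilon+\nabla S$, and

$$\partial_tS=\varepsilon\Delta S-|\nabla S|^2+\nabla U_\varepsilon\cdot\nabla S-\varepsilon\Delta U_\varepsilon .$$

Since $S_0=O(\varepsilon)$, the maximum principle gives $S\le C\varepsilon(1+t)$.

Let $\mathcal D=\partial_t-\varepsilon\Delta+(2\nabla S-\nabla U_\varepsilon)\cdot\nabla$. Then $\mathcal DS=|\nabla S|^2-\varepsilon\Delta U_\varepsilon$. By Bochner's formula,

$$\begin{aligned}\mathcal D|\nabla S|^2&=-2\varepsilon|\nabla^2S|^2+2(\nabla^2U_\varepsilon-\varepsilon\,\mathrm{Ric})(\nabla S,\nabla S)-2\varepsilon\nabla S\cdot\nabla\Delta U_\varepsilon\\&\le C_0|\nabla S|^2+C_0\varepsilon .\end{aligned}$$

Thus $\mathcal D(|\nabla S|^2-C_0S)\le C\varepsilon$. The maximum principle now gives

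$$|\nabla S|^2\le C_0S+C\varepsilon(1+t)\le C'\varepsilon(1+t).$$

The velocity therefore differs from $-\nabla U$ by $O(\sqrt{\varepsilon(1+t)})$. This is the only property of the training flow that Appendix B uses. That proof applies with Riemannian distance and small geodesic balls. □

## E PROOF OF THEOREM 5.1

### E.1 GEOMETRY NEAR THE SADDLE

Let $J(x)$ be the infimum of $\int|\nabla V|\,dl$ over paths from $s$ to $x$. This is the PathFlow loss measured from the saddle, and it is the Agmon distance for the function $|\nabla V|^2$.

We use the following known fact [Helffer and Sjöstrand, 1984; Dimassi and Sjöstrand, 1999, Chapters 3 and 6]. Near a nondegenerate zero of a smooth nonnegative function, the Agmon distance to that zero is smooth, solves the eikonal equation, and has positive definite Hessian. In our case,

$$|\nabla J|^2=|\nabla V|^2,\qquad\nabla^2J(s)=(H^2)^{1/2}.\tag{9}$$

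We work in a small ball $B(s,r)$ on which $\nabla^2J\succeq\kappa I$ for some $\kappa>0$. Define

$$R=\tfrac12(V-V(s)+J),\qquad\Psi=\tfrac12(V-V(s)-J).$$

Then

$$V=V(s)+R+\Psi,\qquad J=R-\Psi,\qquad\nabla R\cdot\nabla\Psi=0,\qquad\Delta\Psi(s)=-\lambda.\tag{10}$$

We have $J\ge|V-V(s)|$, with equality along gradient orbits that start or end at $s$. Hence $R\ge0$, and both $R$ and $\nabla R$ vanish on $\Gamma_s$. Likewise $\Psi\le0$, and both $\Psi$ and $\nabla\Psi$ vanish on $W:=W(s)\cap B(s,r)$. As shown in Appendix B, $W$ is the local stable manifold.

The second derivative of $\Psi$ normal to $W$ equals $-\lambda$ at $s$. After shrinking $r$, Taylor's formula therefore gives

$$\Psi=-\zeta^2/2,\qquad\zeta\text{ smooth},\qquad\nabla\zeta\ne0,\qquad W=\{\zeta=0\}.$$

For $x$ in a smaller ball $B(s,r_0)$, let $\pi(x)$ be the point where the integral curve of $\nabla\zeta$ through $x$ meets $W$. The map $\pi$ is smooth and satisfies $D\pi\,\nabla\zeta=0$. At points of $W$, its derivative is the orthogonal projection onto the tangent space.

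By Eq. (10), $R$ is constant along these integral curves. On $\Gamma_s$ we have $\nabla V=\nabla\Psi$, so $\Gamma_s$ is locally the integral curve through $s$. Consequently, in $B(s,r_0)$,

$$V(x)\le V(\pi(x)),\qquad\pi=s\text{ on }\Gamma_s.\tag{11}$$

Let $\Theta_\sigma$ be the flow of $-\nabla J$, and set

$$A(x)=\int_0^\infty(\Delta\Psi+\lambda)(\Theta_\sigma x)\,d\sigma.$$

The map $\Theta_\sigma-s$ and all its spatial derivatives decay exponentially on the ball. Hence $A$ is smooth, and

$$\nabla J\cdot\nabla A=\Delta\Psi+\lambda.\tag{12}$$

Writing $\nabla_W$ for the gradient tangential to $W$, define $y$ by

$$y'=-\nabla_WA(y),\qquad y(0)=s.\tag{13}$$

To verify Eq. (4), choose orthonormal coordinates centered at $s$ with $H=\operatorname{diag}(h_1,\dots,h_d)$ and $h_1=-\lambda$. Differentiating Eq. (9) three times at $s$ gives

$$(|h_i|+|h_j|+|h_l|)\,J_{ijl}=(h_i+h_j+h_l)\,V_{ijl}.$$

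For $i,j\ge2$, it follows that $\Psi_{iij}=0$ and $\Psi_{11j}=2\lambda V_{11j}/(2\lambda+h_j)$.

Locally, $\Gamma_s$ is the graph $x_j=k_jx_1^2/2+O(x_1^3)$, $j\ge2$. Its invariance under $\Phi$ gives

$$k_j=-V_{11j}/(2\lambda+h_j).\tag{14}$$

Thus $\partial_j\Delta\Psi(s)=-2\lambda k_j$. Differentiating Eq. (12) gives $h_j\,\partial_jA(s)=-2\lambda k_j$, which proves Eq. (4).

### E.2 CONFINEMENT OF THE PAST

Call a continuous path $Y:[0,t]\to\mathbb R^d$ an *uphill $\omega$-chain* if

$$|Y_{\sigma+\theta}-\Phi_{-\theta}Y_\sigma|\le\omega\qquad\text{whenever }0\le\theta\le1\text{ and }0\le\sigma\le t-\theta.$$

**Lemma E.1.** *For every small $r'>0$ there are $\omega\in(0,r')$ and $T,c>0$ with the following property. Let $Y$ be an uphill $\omega$-chain with $|Y_0-s|\le\omega$. If $|Y_\sigma-s|\ge r'$ for some $\sigma\le t-T$, then $|Y_t|\ge ce^{c(t-\sigma)}$.*

*Proof.* Let $\Sigma$ be the set of points of $\partial B(s,r')$ whose forward orbit stays in the closed ball. It is a compact subset of $W(s)\setminus\{s\}$. A bounded backward orbit from $\Sigma$ would converge to another critical point, which (A4) excludes. So all these backward orbits are unbounded.

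By (A1), there are $R_0,c_0>0$ such that $|\Phi_{-\theta}x|\ge e^{c_0\theta}|x|$ for $|x|\ge R_0$ and $\theta\ge0$. By compactness, there are a time $T$ and an open neighborhood $\mathcal N$ of $\Sigma$ such that $|\Phi_{-T}x|>R_0+1$ on $\mathcal N$.

We claim that, for small $\omega$, the first exit point of $Y$ from $B(s,r')$ lies in $\mathcal N$. Otherwise, take chains $Y^n$ with $\omega_n\to0$ and first exit times $\sigma_n$ such that $Y^n_{\sigma_n}\to x\notin\mathcal N$. Since $s$ is stationary, $\sigma_n\to\infty$. For each fixed $\theta\ge0$, the points $Y^n_{\sigma_n-\theta}$ lie in the closed ball and converge to $\Phi_\theta x$. Hence $x\in\Sigma$, a contradiction.

For small $\omega$, the chain therefore has norm greater than $R_0$ at time $T$ after its first exit. Each later unit of time multiplies its norm by at least $e^{c_0}-\omega/R_0>1$. □

### E.3 THE SCORE NEAR THE SADDLE

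**Lemma E.2.** *There are $\eta,r_1,C>0$ such that the following holds for all small $\varepsilon$. If $C\log(1/\varepsilon)\le t\le\eta/\varepsilon$, $|x-s|\le r_1$ and $g_t(x)\ge-\eta/\varepsilon$, then*

$$\big|\nabla g_t(x)+\varepsilon^{-1}\nabla R(x)-\nabla A(x)\big|\le C\varepsilon .$$

*Proof.* Apply Lemma E.1 with $r'=r$, and let $r_1=\omega$. Consider the time-reversed diffusion

$$dY_\sigma=b_{t-\sigma}(Y_\sigma)\,d\sigma+\sqrt{2\varepsilon}\,dB_\sigma,\qquad b=\nabla V+2\varepsilon\nabla g,\qquad Y_0=x.$$

It exists on $[0,t]$ because $b$ has linear growth.

*Step 1: the reversed diffusion stays near $s$.* By Eq. (6) and Itô's formula,

$$d\,g_{t-\sigma}(Y_\sigma)=(\varepsilon|\nabla g|^2-\Delta V)\,d\sigma+\sqrt{2\varepsilon}\,\nabla g\cdot dB_\sigma .$$

Therefore

$$\exp\Big(g_t(x)-g_{t-\sigma}(Y_\sigma)-\int_0^\sigma\Delta V(Y_u)\,du\Big)$$

is a positive local martingale that starts at $1$. With probability at least $1-e^{-\eta/\varepsilon}$, it never exceeds $e^{\eta/\varepsilon}$. On this event,

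$$g_{t-\sigma}(Y_\sigma)\ge-(2+dL)\eta/\varepsilon\qquad\text{for all }\sigma\in[0,t].\tag{15}$$

For small $\varepsilon$, Eq. (7) then gives $|\varepsilon\nabla g|\le C_2\sqrt\eta$ along $Y$, where $C_2$ does not depend on $\eta$.

Outside a further event of probability at most $C(1+t)e^{-c\eta/\varepsilon}$, all increments of $\sqrt{2\varepsilon}B$ over subintervals of $[0,t]$ of length at most one are bounded by $\sqrt\eta$. Let $\mathcal G$ be the event on which this bound and Eq. (15) both hold. On $\mathcal G$, Gronwall's inequality shows that $Y$ is an uphill chain with error $e^L(2C_2+1)\sqrt\eta$. Fix $\eta$ so that this error is at most $\omega$.

Let $\sigma_0=(4/\kappa)\log(1/\varepsilon)$. Suppose that, on $\mathcal G$, the path leaves $B(s,r)$ by time $\sigma_0$. If $t\ge C\log(1/\varepsilon)$ with $C$ large, Lemma E.1 gives $|Y_t|\ge1/\varepsilon$. By (A3), $g_0(Y_t)\le C-c/\varepsilon^2$. This contradicts Eq. (15) for small $\varepsilon$. Hence, on $\mathcal G$, the path stays in $B(s,r)$ up to time $\sigma_0$.

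*Step 2: contraction of the error.* In $B(s,r)$, put

$$f=g+R/\varepsilon-A+\lambda t,\qquad q=\nabla f.$$

Our goal is to show that $|q_t(x)|\le C\varepsilon$. By Eqs. (6), (10) and (12),

$$\partial_tf=\varepsilon\Delta(f+A)+\varepsilon|\nabla(f+A)|^2-\nabla J\cdot\nabla f .$$

Since $b=2\varepsilon(q+\nabla A)-\nabla J$, differentiation yields

$$\partial_tq=\varepsilon\Delta q+(b\cdot\nabla)q-\nabla^2J\,q+\varepsilon\big(\nabla\Delta A+2\nabla^2A\,(q+\nabla A)\big).$$

While $Y$ is in the ball, the process $E_\sigma=q_{t-\sigma}(Y_\sigma)$ therefore has drift $\nabla^2J\,E_\sigma+O(\varepsilon)(1+|E_\sigma|)$. For small $\varepsilon$, the drift of $|E_\sigma|^2$ is then at least $\kappa|E_\sigma|^2-C\varepsilon^2$.

Let $\sigma_*$ be the first time at which one of the following occurs: $\sigma=\sigma_0$, the path leaves $B(s,r)$, or $g_{t-\sigma}(Y_\sigma)=-(3+dL)\eta/\varepsilon$. By Eq. (7), $|E_{\sigma_*}|\le C/\varepsilon$. By Step 1, $\sigma_*=\sigma_0$ on $\mathcal G$.

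The process $e^{-\kappa\sigma}(|E_\sigma|^2-C\varepsilon^2/\kappa)$, stopped at $\sigma_*$, is a bounded submartingale. Hence

$$|q_t(x)|^2\le C\varepsilon^2+\mathbb E\big[e^{-\kappa\sigma_*}|E_{\sigma_*}|^2\big]\le C\varepsilon^2+C\varepsilon^{-2}\big(\varepsilon^4+\mathbb P(\mathcal G^c)\big)\le C'\varepsilon^2 .\qquad\square$$

### E.4 DRIFT OF THE PATH

Put $\iota=\sqrt{\varepsilon\log(1/\varepsilon)}$. Apply Lemma E.1 with a small radius $r_2\le\min(r_1,r_0/2)$, and call the resulting tolerance $\omega_2$. Take any $z\in\ell_j$ with $|F_t(z)-s|\le\omega_2$, and write $x(u)=F_u(z)$.

If $\tau_1$ is small, Theorem 4.1 shows that $\sigma\mapsto x(t-\sigma)$ is an uphill $\omega_2$-chain. It ends in the bounded set $F_0(\ell_j)$. By Lemma E.1, there is a constant $T'$ such that

$$x(u)\in B(s,r_2)\qquad\text{for }T'\le u\le t .$$

After decreasing $\tau_1$, we have $\tau_1\le\eta$, and Eq. (8) gives $g_u(x(u))\ge-\eta/\varepsilon$ for $u\le t$. Lemma E.2 therefore applies on $[t_1,t]$, where $t_1=C_1\log(1/\varepsilon)$ and $C_1$ is large. On this interval, Eqs. (1) and (10) give

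$$\dot x=\zeta\nabla\zeta-\varepsilon\nabla A+O(\varepsilon^2).$$

In the normal direction, $\frac d{du}\zeta(x)=|\nabla\zeta|^2\zeta+O(\varepsilon)$. Integrating backward from time $t$ gives

$$|\zeta(x(u))|\le Ce^{-c(t-u)}+C\varepsilon .$$

In the tangential directions, $D\pi\,\nabla\zeta=0$ and $|x-\pi(x)|\le C|\zeta(x)|$. Hence

$$\frac d{du}\pi(x)=-\varepsilon\nabla_WA(\pi(x))+O\big(\varepsilon|\zeta(x)|+\varepsilon^2\big).$$

The integral of the error term over $[t_1,t]$ is $O(\varepsilon)$.

By Theorem 4.2, $x(t_1)$ is within $C\iota$ of $\Gamma_s$ when $C_1$ is large. Eq. (11) then gives $|\pi(x(t_1))-s|\le C\iota$. Also $|y(\varepsilon t_1)-s|\le C\varepsilon t_1\le C\iota$. Gronwall's inequality in the slow time $\varepsilon u\le\tau_1$ now yields

$$|\pi(F_t(z))-y(\varepsilon t)|\le C\iota .\tag{16}$$

It remains to treat the rest of the curve. The compact set $\Gamma_s\setminus B(s,\omega_2/2)$ lies in the open basins, and $V<V(s)$ on it. For small $\tau_1$ and $\varepsilon$, Theorem 4.2 shows that the same two properties hold on $F_t(\ell_j)\setminus B(s,\omega_2)$.

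By Appendix B, $F_t(\ell_j)$ meets $W(s)$. All intersection points, and all maximizers of $V$ on the curve, therefore lie in $B(s,\omega_2)$, where Eq. (16) applies.

At an intersection point, $\pi(x)=x$. This proves statement 1 and the lower bound in statement 2. The upper bound follows from Eqs. (11) and (16). Finally, Eq. (5) follows by expanding $V(y(\tau))$ at $\tau=0$ and using Eq. (4). □
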